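# Sharp Limits of Confidence Regions via the Empirical Bregman Information

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bregman Information is the variance term of a strictly proper score, and it yields Chebyshev-type confidence regions for predictions. In practice, center and variance are estimated from an ensemble of $m$ members. We determine how much coverage survives this step. For $d$ classes, nominal level $\alpha$, and independent members, the miscoverage is at most $\alpha+O(\sqrt{\alpha d/m}+d/m)$ for every strictly proper score and every distribution, and we construct examples attaining this order. For the log score, order $d/\alpha$ members are necessary and sufficient for miscoverage $2\alpha$. No larger radius computed from the estimated variance avoids this requirement. If the members are only exchangeable, the worst-case miscoverage converges to $\min\{1,d\alpha\}$ instead of $\alpha$. The upper bound for independent members removes the logarithmic factor of Vapnik–Chervonenkis theory. It rests on a distribution-free entropy bound for clipped linear functions.

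# 1 Introduction

## 1.1 Motivation

Retraining a model, or rerunning a randomized one, changes its prediction. Ensembles are the usual tool for measuring this variability. Gruber (2025) develops a framework in which every strictly proper score comes with its own measure of it, the Bregman Information in the score's bias-variance decomposition. The framework also provides confidence regions for predictions (Gruber and Buettner, 2023). For the log score, the same quantity is used to measure the spread of language model ensembles (Ravanbakhsh et al., 2026).

At the population level, these regions have the same guarantee for every score and every number of classes. However, a practitioner only has an estimate of the Bregman Information. For the squared error, Saw et al. (1984) show that estimation costs only about $1/m$ in coverage. We ask how far this extends to proper scores. The answer depends on both the score and the dependence between members.

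## 1.2 Overview

Our **core contributions** are the following.

- We prove a coverage guarantee for all strictly proper scores, without smoothness assumptions, moment assumptions, or logarithmic factors (Theorem 1). It follows from a relative deviation bound for clipped linear functions (Theorem 2).
- We show that the guarantee is optimal up to absolute constants. The term $d/m$ is needed already for the log score (Theorem 3), and a suitable score needs both terms (Theorem 4).
- We determine the worst case for exchangeable members up to an additive $2d/(m+1)$ (Theorem 5).

The table compares these results with kernel-based scores, for which the classical argument still applies (Proposition 1).

| Worst-case miscoverage, capped at 1 | Independent | Exchangeable |
|---|---|---|
| Kernel and kernel spherical score | $\le\frac{\alpha+1/m}{1-\alpha}$ | $\le\frac{\alpha+1/m}{1-\alpha}$ |
| Log score | $\Omega(d/m)$ and $O(\alpha+d/m)$ | $d\alpha+O(d/m)$ |
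| All strictly proper scores | $\alpha+\Theta(\sqrt{\alpha d/m}+d/m)$, given the ensemble | $d\alpha+O(d/m)$ |

## 1.3 Preliminaries

We first define the regions, then discuss earlier guarantees, and last state two tools from the literature.

### 1.3.1 Proper Scores and Bregman Information

Let $\Delta^d$ be the probability simplex on $d\ge2$ classes, with vertices $e_1,\dots,e_d$.

**Definition 1** (Gneiting and Raftery, 2007). For a measurable score $S\colon\Delta^d\times\{1,\dots,d\}\to\mathbb R\cup\{\infty\}$, the **negative entropy** and the **divergence** are
$$G(Q):=-\sum_yQ_yS(Q,y),\qquad D(P,Q):=\sum_yQ_yS(P,y)+G(Q).$$
The score is **strictly proper** if $D(P,Q)>0$ whenever $P\ne Q$.

We use $0\cdot\infty=0$ and assume that $G$ is finite and continuous. Ensemble members are predictions $P$ with a finite score vector $\mathbf S(P):=-(S(P,y))_y$. We write $G^*(z):=\max_{Q\in\Delta^d}\{\langle z,Q\rangle-G(Q)\}$.

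**Definition 2** (Banerjee et al., 2005; Gruber, 2025). The **empirical Bregman Information** of $P_1,\dots,P_m$ is
$$\hat{\mathbb B}:=\frac1m\sum_{j=1}^mG^*(\mathbf S(P_j))-G^*\Big(\frac1m\sum_{j=1}^m\mathbf S(P_j)\Big).$$

Propriety gives $G^*(\mathbf S(P))=0$, and therefore
$$\hat{\mathbb B}=\min_{Q\in\Delta^d}\frac1m\sum_{j=1}^mD(P_j,Q).\tag{1}$$
The unique minimizer $\hat Q$ is the central prediction (Pfau, 2013; Gupta et al., 2022). The value $D(P,\hat Q)$ equals the Bregman divergence of $G^*$ between the averaged score vector and $\mathbf S(P)$. For the log score, $D(P,Q)=\mathrm{KL}(Q\|P)$, and $\hat Q$ is the softmax of the averaged logits.

Replacing the average in (1) by an expectation gives the population quantities $\mathbb B$ and $\bar Q$. Markov's inequality then yields $\Pr(D(P,\bar Q)>\mathbb B/\alpha)\le\alpha$, which is the guarantee behind confidence regions based on the Bregman Information. We study its empirical counterpart.

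**Definition 3.** For $\alpha\in(0,1)$, the **empirical region** is
$$\mathcal C_\alpha:=\{P: D(P,\hat Q)\le\hat{\mathbb B}/\alpha\}.$$
Its **miscoverage** is $\Pr(P_{m+1}\notin\mathcal C_\alpha)$ for a further member $P_{m+1}$. If all members are i.i.d. with law $\nu$, its **conditional miscoverage** is the random variable $M_\alpha:=1-\nu(\mathcal C_\alpha)$.

### 1.3.2 Existing Finite-Sample Guarantees

Stellato et al. (2017) extend the inequality of Saw et al. (1984) to ellipsoids with estimated covariance. Both arguments use exact update formulas for quadratic forms, which general scores do not have.

For general scores, the best guarantee we know comes from Vapnik–Chervonenkis theory. The complement of $\mathcal C_\alpha$ is a half-space in the score vector and contains at most $\alpha m$ members. Relative deviation bounds (Anthony and Shawe-Taylor, 1993; Li et al., 2001) thus give Theorem 1 with an additional logarithmic factor multiplying $d$. Uniform bounds for truncated linear functions carry such a factor as well (Györfi et al., 2002, Chapter 11; Mourtada et al., 2021).

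The logarithm is known to disappear for convex programs with sampled constraints (Calafiore and Campi, 2005) and for set systems of bounded star number (Hanneke, 2016). It also disappears from lower bounds on sample covariances under moment or clipping conditions (Oliveira, 2016; Weinberger, 2026). None of these conditions is available here.

### 1.3.3 Tools

**Lemma 1** (Dudley's inequality; Vershynin, 2018, Theorem 8.1.6). *Let $\mathcal F\subset\mathbb R^n$ be bounded, contain $0$, and have Euclidean covering numbers $N(s)$. Let $(Y_h)_{h\in\mathcal F}$ be a continuous process with $Y_0=0$ and $\mathbb Ee^{\lambda(Y_h-Y_{h'})}\le e^{\lambda^2\|h-h'\|_2^2}$ for all $\lambda\in\mathbb R$. For an absolute constant $C$ and every $w>0$, with probability at least $1-2e^{-w}$,*
$$\sup_h|Y_h|\le C\Big(\int_0^\infty\sqrt{\log N(s)}\,\mathrm ds+\sqrt w\,\operatorname{diam}\mathcal F\Big).$$

**Lemma 2** (Minkowski–Radon; see Grünbaum, 1963). *Every nonempty compact convex set $K$ of dimension at most $d-1$ contains a point $Q_0$ with the following property. For every $Q\in K$ there is $Q'\in K$ with $Q_0=\frac1dQ+(1-\frac1d)Q'$.*

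# 2 Coverage Guarantees via Clipped Linear Functions

This section proves the upper bound for independent members.

**Theorem 1.** *There is an absolute constant $C$ such that the following holds for every strictly proper score on $d$ classes and every law $\nu$. Let $P_1,\dots,P_m\sim\nu$ be i.i.d., let $\alpha,\delta\in(0,1)$, and put $\Gamma:=(d+\log(1/\delta))/m$. With probability at least $1-\delta$,*
$$M_\alpha\le\alpha+C\big(\sqrt{\alpha\Gamma}+\Gamma\big).$$

Integrating the tail bounds the miscoverage by $\alpha+O(\sqrt{\alpha d/m}+d/m)$. The population Bregman Information need not be finite.

We derive Theorem 1 from a statement that does not involve scores. Write $\nu h$ for the mean of a function $h$, and $\nu_mh$ for its average over $m$ i.i.d. draws from $\nu$.

**Theorem 2.** *There is an absolute constant $C_1$ with the following property. Let $V$ be a vector space of measurable real functions of dimension $k\ge1$ on any probability space with law $\nu$. Fix $p\in[1,2]$, $\varepsilon\in(0,\frac12]$, and $\delta\in(0,1)$. With probability at least $1-\delta$, every $h=\min\{|f|^p,1\}$ with $f\in V$ satisfies*
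$$|\nu h-\nu_mh|\le\varepsilon\,\nu h+C_1\frac{k+\log(1/\delta)}{\varepsilon m}.\tag{2}$$

The statement is false for the indicators $\mathbf 1_{|f|>1}$. For linear functions on the unit circle, these indicate pairs of antipodal arcs, and a uniform sample typically leaves such a pair of mass of order $(\log m)/m$ empty. The proof therefore has to use the clipping.

## 2.1 An Exponential Inequality

Fix $x_1,\dots,x_n\in\mathbb R^k$. For $\theta\in\mathbb R^k$, define
$$a_j(\theta):=\langle\theta,x_j\rangle^2,\qquad v_j(\theta):=\frac{a_j(\theta)}{1+a_j(\theta)},\qquad\rho(\theta):=\sum_{j=1}^nv_j(\theta).$$

For $t>0$ and $a\in[0,\infty)^n$, let $\mathbb E_{t,a}$ denote expectation in the following experiment. Independently for each $j$, draw a Poisson number, with mean $t/(1+a_j)$, of independent exponential weights with rate $1+a_j$. Let $W_j$ be their sum. We abbreviate $\mathbb E_t:=\mathbb E_{t,0}$. Dividing the densities shows that the likelihood ratio of experiment $(t,a)$ to experiment $(t,0)$ is
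$$\exp\Big(t\sum_j\frac{a_j}{1+a_j}-\sum_ja_jW_j\Big).\tag{3}$$

**Lemma 3.** *For all $t>0$ and $q\in(0,1]$,*
$$\mathbb E_t\sup_{\theta\in\mathbb R^k}\exp\Big((1-q)t\rho(\theta)-\sum_ja_j(\theta)W_j\Big)\le q^{-2k}.$$

The proof combines the Gaussian shift of PAC-Bayesian analysis (Audibert and Catoni, 2011; Oliveira, 2016) with the thinning argument of Clarkson and Shor (1989). Two choices make it distribution-free. The Gaussian is scaled by the sample itself, and $\theta$ is lifted to a matrix with four columns, for which smoothing can only increase $\rho$.

*Proof.* For $U\in\mathbb R^{k\times4}$, put $a_j(U):=\|U^\top x_j\|_2^2$ and define $\rho(U)$ as before. The matrix $U_\theta:=(\theta,0,0,0)$ has $\rho(U_\theta)=\rho(\theta)$. Fix $\eta>0$ and let
$$A:=\eta I+\sum_jW_jx_jx_j^\top,\qquad\varphi_W(U):=\pi^{-2k}(\det A)^2e^{-\operatorname{tr}(U^\top AU)}.$$
Then $\varphi_W$ is the density of a random matrix $\Xi$ with four independent $\mathcal N(0,A^{-1}/2)$ columns. Define
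$$J:=\int e^{(1-q)t\rho(U)}\varphi_W(U)\,\mathrm dU.$$

*Step 1: a lower bound on $J$.* On $\mathbb R^4$, the function $z\mapsto\|z\|^2/(1+\|z\|^2)$ has Laplacian $8(1+\|z\|^2)^{-3}>0$. Its average over any sphere is thus at least its value at the center. Each $\Xi^\top x_j$ is rotation invariant, so $\mathbb E_\Xi\,\rho(U_\theta+\Xi)\ge\rho(\theta)$. Substituting $U=U_\theta+\Xi$ and applying Jensen's inequality gives, for every $\theta$,
$$\begin{aligned}J&=\mathbb E_\Xi\exp\big((1-q)t\rho(U_\theta+\Xi)-\theta^\top A\theta-2\operatorname{tr}(U_\theta^\top A\Xi)\big)\\&\ge\exp\big((1-q)t\rho(\theta)-\theta^\top A\theta\big).\end{aligned}\tag{4}$$

*Step 2: an upper bound on $\mathbb E_tJ$.* For fixed $U$, Equation (3) gives
$$\mathbb E_t\,\varphi_W(U)=\pi^{-2k}e^{-\eta\|U\|_F^2}\,e^{-t\rho(U)}\,\mathbb E_{t,a(U)}(\det A)^2.\tag{5}$$
Keep each exponential weight independently with probability $q$. This turns experiment $(t,a)$ into experiment $(qt,a)$, and turns $A$ into a matrix $A'$.

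By the Cauchy–Binet formula, $\det A$ is a sum of nonnegative terms, each involving at most $k$ weights. Each term survives with probability at least $q^k$. Given the weights, the mean of $\det A'$ is therefore at least $q^k\det A$. Jensen's inequality yields
$$\mathbb E_{qt,a}(\det A)^2\ge q^{2k}\,\mathbb E_{t,a}(\det A)^2.$$
Using (5) at both $t$ and $qt$, we obtain
$$e^{(1-q)t\rho(U)}\,\mathbb E_t\,\varphi_W(U)\le q^{-2k}\,\mathbb E_{qt}\,\varphi_W(U).$$
Integration over $U$ gives $\mathbb E_tJ\le q^{-2k}$.

Finally, $\theta^\top A\theta=\eta\|\theta\|_2^2+\sum_ja_j(\theta)W_j$. Take the supremum over $\theta$ in (4), take expectations, and let $\eta\downarrow0$ by monotone convergence. ∎

## 2.2 Local Entropy

For $p\in[1,2]$ and $R>0$, let $\mathcal F_R$ be the set of vectors $h(\theta):=(\min\{|\langle\theta,x_j\rangle|^p,1\})_{j\le n}$ whose coordinates sum to at most $R$.

**Lemma 4.** *For $\gamma\in(0,1]$, the set $\mathcal F_R$ is covered by at most $(4/\gamma)^{24k}$ Euclidean balls of radius $\gamma\sqrt R$ centered in $\mathcal F_R$.*

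The usual bound via the Vapnik–Chervonenkis dimension has an additional factor $(n/R)^{O(k)}$, which is the source of the logarithm. We instead count how many of the experiments above can be told apart, in the spirit of Haussler and Opper (1997).

*Proof.* Let $\beta\in(0,1]$. Suppose $\theta_1,\dots,\theta_N$ satisfy $\rho(\theta_i)\le R$ and $\|v(\theta_i)-v(\theta_l)\|_2^2\ge\beta R$ for $i\ne l$. We first show
$$N\le(12/\beta)^{4k}.\tag{6}$$

Put $t:=64k/(\beta^2R)$ and $q:=\beta^2/32$. Let $Z_i$ be the likelihood ratio (3) for $a(\theta_i)$, so that $\mathbb E_tZ_i=1$. Lemma 3 gives
$$\mathbb E_t\max_iZ_i\le e^{qtR}q^{-2k}=(32e/\beta^2)^{2k}=:\Lambda.$$
For $i\ne l$, write $u_j:=1-v_j(\theta_i)$ and $u_j':=1-v_j(\theta_l)$. The ratio (3) for $(a(\theta_i)+a(\theta_l))/2$ also has mean one, which gives
$$\mathbb E_t\sqrt{Z_iZ_l}=\exp\Big(-t\sum_j\frac{(u_j-u_j')^2}{2(u_j+u_j')}\Big)\le e^{-t\beta R/4}=e^{-16k/\beta}.$$
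Taking expectations in $\sum_iZ_i\le\max_iZ_i+\sum_{i<l}\sqrt{Z_iZ_l}$ yields
$$N\le\Lambda+\tfrac12N^2e^{-16k/\beta}.$$

If $N>2\Lambda$, discard points so that $2\Lambda<N\le3\Lambda$. The last inequality then forces $N>e^{16k/\beta}\ge(e/\beta)^{16k}>3\Lambda$, a contradiction. Hence $N\le2\Lambda$, which implies (6).

We now pass from $v$ to $h$. The map $v\mapsto\min\{v/(1-v),1\}$ is $4$-Lipschitz, and $h_j$ is its value at $v_j$ raised to the power $p/2\in[\frac12,1]$. Consequently, $v_j\le h_j$ and $|h_j-h_j'|\le2|v_j-v_j'|^{1/2}$. For $h,h'\in\mathcal F_R$, Hölder's inequality gives
$$\|h-h'\|_2^6\le\|h-h'\|_1^2\,\|h-h'\|_4^4\le64R^2\|v-v'\|_2^2.$$
Thus (6) applies with $\beta=\gamma^6/64$ to every $\gamma\sqrt R$-separated subset of $\mathcal F_R$. A maximal such subset is a cover, and it has at most $(768/\gamma^6)^{4k}\le(4/\gamma)^{24k}$ elements. ∎

## 2.3 From Entropy to Coverage

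The remaining steps are standard symmetrization and peeling.

*Proof of Theorem 2.* Put $\kappa:=k+\log(1/\delta)$ and $\varepsilon_1:=\varepsilon/4$. Take two independent samples $(X_j)_{j\le m}$ and $(X_j')_{j\le m}$, with averages $\nu_m$ and $\nu_m'$, and condition on them. A basis of $V$ maps these $n=2m$ points into $\mathbb R^k$. With independent uniform signs $\sigma_j$, define
$$Y_h:=\sum_{j=1}^m\sigma_j\big(h(X_j')-h(X_j)\big).$$
The diameter of $\mathcal F_R$ is at most $2\sqrt R$. By Lemmas 1 and 4, for an absolute $C_0$ and with probability at least $1-2e^{-w}$,
$$\sup_{h\in\mathcal F_R}|Y_h|\le C_0\sqrt{R(k+w)}.$$

Apply this for all $i\ge0$ with
$$R_i:=2^i\cdot12C_0^2\kappa/\varepsilon_1^2,\qquad w_i:=\log(1/\delta)+i+2.$$
The failure probabilities sum to less than $\delta/2$. Since $k+w_i\le3\cdot2^i\kappa$, the $i$-th bound is at most $\varepsilon_1R_i/2$. Every $h$ belongs to some $\mathcal F_{R_i}$ with $R_i\le R_0+2m(\nu_mh+\nu_m'h)$.

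Swapping $X_j$ and $X_j'$ according to $\sigma_j$ preserves both the law of the samples and the sum $\nu_mh+\nu_m'h$. So, with probability at least $1-\delta/2$, all $h$ satisfy
$$|\nu_m'h-\nu_mh|\le\varepsilon_1(\nu_m'h+\nu_mh)+\frac{6C_0^2\kappa}{\varepsilon_1m}.\tag{7}$$

Suppose the first sample violates (2) with $C_1:=16+48C_0^2$. Select a violating $h$. By continuity it may be taken with rational coefficients, so the selection is measurable. Since $\operatorname{Var}(h)\le\nu h$, Chebyshev's inequality shows that with conditional probability at least $3/4$,
$$|\nu_m'h-\nu h|\le2\sqrt{\nu h/m}\le\varepsilon_1\nu h+\frac1{\varepsilon_1m}.$$
If (7) held as well, the triangle inequality would give
$$(1-\varepsilon_1)|\nu h-\nu_mh|\le\varepsilon_1(3+\varepsilon_1)\nu h+\frac{(2+6C_0^2)\kappa}{\varepsilon_1m}.$$
As $\varepsilon_1\le1/8$, this implies (2), a contradiction. Hence (2) fails with probability at most $\frac43\cdot\frac\delta2<\delta$. ∎

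*Proof of Theorem 1.* All functions $D(\cdot,Q)$ lie in the span of $1,S(\cdot,1),\dots,S(\cdot,d)$, whose dimension is at most $2d$. Apply Theorem 2 with $p=1$ and $\varepsilon:=\min\{\frac12,\sqrt{\Gamma/\alpha}\}$.

For $r>\hat{\mathbb B}/\alpha$, the function $h:=\min\{D(\cdot,\hat Q)/r,1\}$ satisfies $\nu_mh\le\alpha$ by (1). On the event (2),
$$\nu\{D(\cdot,\hat Q)>r\}\le\nu h\le\frac{\alpha+2C_1\Gamma/\varepsilon}{1-\varepsilon}\le\alpha+2\varepsilon\alpha+\frac{4C_1\Gamma}\varepsilon.$$
Let $r\downarrow\hat{\mathbb B}/\alpha$, and use $\varepsilon\alpha\le\sqrt{\alpha\Gamma}$ and $\Gamma/\varepsilon\le2\Gamma+\sqrt{\alpha\Gamma}$. ∎

The proof works for any data-dependent center, provided $\hat{\mathbb B}$ is replaced by the average divergence to that center.

Theorem 2 also has a consequence outside of ensembles. Suppose a random vector $X\in\mathbb R^k$ satisfies $\Pr(|\langle\theta,X\rangle|\ge\tau)\ge\beta$ for all unit vectors $\theta$. Taking $p=2$ and $\varepsilon=\frac12$ shows that its empirical second moment matrix dominates $\frac14\tau^2\beta I$ with probability at least $1-\delta$, once $m\ge8C_1(k+\log(1/\delta))/\beta$. The usual small-ball argument (Koltchinskii and Mendelson, 2015) requires order $k/\beta^2$ samples, or $k\log(e/\beta)/\beta$ with relative deviation bounds.

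# 3 Lower Bounds via Vetoing Members

We now show that Theorem 1 cannot be improved. In both constructions, a member may veto one class by giving it a very small probability. The sampling patterns follow classical lower bounds in learning theory (Ehrenfeucht et al., 1989; Devroye and Lugosi, 1995).

## 3.1 The Log Score

Let $z\le0$ be a logit vector with at least one zero coordinate. Both $\log\sum_ye^{z_y}$ and the Shannon entropy of any $Q\in\Delta^d$ lie in $[0,\log d]$. Hence
$$\big|\mathrm{KL}(Q\,\|\operatorname{softmax}z)+\langle Q,z\rangle\big|\le\log d.\tag{8}$$

**Theorem 3.** *Let $r\colon[0,\infty)\to[0,\infty)$ be any nondecreasing function, and put $\beta:=\min\{1,\frac{d-1}{m+1}\}$. For the log score, there is a finitely supported $\nu$ such that the conditional miscoverage $M$ of the region $\{P:D(P,\hat Q)\le r(\hat{\mathbb B})\}$ satisfies*
$$\mathbb EM\ge\beta\Big(1-\frac\beta{d-1}\Big)^m\ge\frac\beta e,\qquad\Pr\Big(M\ge\frac\beta4\Big)\ge\frac17.$$

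*Proof.* Choose $L>d(\log d+r(\log d))$ and put $\omega:=\beta/(d-1)\le1/(m+1)$. For each $y<d$, a member has type $y$ and logits $-Le_y$ with probability $\omega$. Otherwise, its logits are zero.

Nobody vetoes class $d$. Inserting $Q=e_d$ in (1) and (8) gives $\hat{\mathbb B}\le\log d$. If type $y$ is absent from the ensemble, its averaged logit is maximal, so $\hat Q_y\ge1/d$. By (8), a new member of type $y$ then has divergence at least $L/d-\log d>r(\hat{\mathbb B})$.

Therefore, $M$ is at least the total mass $T\in[0,\beta]$ of the absent types $y<d$. We have $\mathbb ET=\beta(1-\omega)^m\ge\beta/e$, and thus $\Pr(T\ge\beta/4)\ge\frac43(\frac1e-\frac14)>\frac17$. ∎

For $\alpha<1/(2e)$, miscoverage $2\alpha$ thus requires $m+1\ge(d-1)/(2e\alpha)$, and Theorem 1 shows that this order suffices. With 1,000 classes, a distribution-free guarantee of 90% coverage needs more than 3,600 members. For fixed $m$, the worst-case coverage tends to zero as $d\to\infty$.

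## 3.2 General Scores

The square-root term appears when the central prediction can select the half of the classes that received the fewest vetoes.

**Theorem 4.** *For all $d\ge2$, $m\ge1$, and $\alpha\in(0,\frac15]$, there are a strictly proper score on $d$ classes and a finitely supported $\nu$ such that, with probability at least $1/129$,*
$$M_\alpha\ge\alpha+\frac1{160}\min\Big\{1,\sqrt{\frac{\alpha d}m}+\frac dm\Big\}.$$

*Proof.* Take $\beta$ from Theorem 3, and first suppose $\alpha\le\beta/5$. The log score gives $M_\alpha\ge\alpha+\beta/20$ with probability at least $1/7$. This suffices if $\beta=1$. If $\beta<1$, it suffices because $\sqrt{\alpha d/m}+d/m\le2d/m\le8\beta$.

From now on, suppose $\alpha>\beta/5$. Then $\beta<1$, and so $\alpha>d/(20m)$.

*Step 1: the types.* Put $s:=\lfloor d/2\rfloor\ge d/3$. By continuity, we can choose $\lambda>0$ with
$$s\lambda-g=\alpha m,\qquad\text{where }g:=\frac{s\lambda}{2\sqrt{1+6\lambda}}.$$
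Then $\alpha m\le s\lambda\le2\alpha m$. It follows that $\lambda\ge1/10$, and hence $g\ge s\sqrt\lambda/8$.

Give each member type $y\in\{1,\dots,2s\}$ with probability $\lambda/m$, and type $0$ otherwise. This is possible since $2s\lambda/m\le4\alpha<1$. Let $N_y$ count the members of type $y$, and put
$$T:=\sum_{i=1}^s\min\{N_{2i-1},N_{2i}\}.$$

The difference $N_1-N_2$ has second moment $2\lambda$ and fourth moment at most $2\lambda+12\lambda^2$. Hölder's inequality gives $\mathbb E|N_1-N_2|\ge2\lambda/\sqrt{1+6\lambda}$. Thus $\mathbb ET\le s\lambda-2g=\alpha m-g$.

Resampling one type changes $T$ by at most one, and only if the old or new type is nonzero. The Efron–Stein inequality gives $\operatorname{Var}T\le2s\lambda$. By Cantelli's inequality,
$$\Pr(T<\alpha m)\ge\frac{g^2}{g^2+2s\lambda}\ge\frac s{s+128}\ge\frac1{129}.\tag{9}$$

*Step 2: the score.* Let
$$K:=\{Q\in\Delta^d:Q_y\le1/s\text{ for }y\le2s,\ Q_y=0\text{ for }y>2s\}.$$
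For $\eta>0$, the function $\psi:=\operatorname{dist}(\cdot,K)^2/\eta$ is convex and differentiable. The score
$$S(P,y):=-\eta\log P_y-\psi(P)-\langle\nabla\psi(P),e_y-P\rangle$$
is strictly proper, with negative entropy $G(Q)=\psi(Q)+\eta\sum_yQ_y\log Q_y$.

Put $b:=(1,2,\dots,d)/d$ and $e_0:=0$. Since $\lceil\alpha m\rceil-1<\alpha m$, we can fix $\zeta\in(0,1/m)$ with
$$\frac{\lceil\alpha m\rceil-1}{sm}+2\zeta<\alpha\Big(\frac1s-2\zeta\Big).\tag{10}$$
A member of type $y$ predicts the minimizer $P^{(y)}$ of $\Phi_y(Q):=G(Q)+\langle e_y+\zeta b,Q\rangle$ over $\Delta^d$. The entropy term makes this minimizer interior. Its first-order condition gives
$$D(P^{(y)},Q)=\Phi_y(Q)-\min\Phi_y.$$

*Step 3: the region.* By (1), $\hat Q$ minimizes $G(Q)+\sum_{y=1}^d(N_y/m+\zeta b_y)Q_y$. The coefficients are distinct, and their order refines that of the counts. The linear part therefore has a unique minimizer $Q^\circ$ over $K$. It is uniform on a set $I\subset\{1,\dots,2s\}$ of $s$ classes with the smallest counts, so $\sum_{y\in I}N_y\le T$.

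As $\eta\downarrow0$, the entropy term vanishes uniformly and $\psi$ enforces the constraint $K$. Hence
$$\hat Q\to Q^\circ,\qquad G(\hat Q)\to0,\qquad\min\Phi_y\to\min_{Q\in K}\langle e_y+\zeta b,Q\rangle\in[0,\zeta].$$
The last inclusion holds because $K$ contains a point with $\langle e_y,Q\rangle=0$. There are finitely many count vectors, so a single small $\eta$ ensures
$$\big|D(P^{(y)},\hat Q)-\tfrac1s\mathbf 1_{y\in I}\big|\le2\zeta$$
for every ensemble and every type $y$.

In particular, $\hat{\mathbb B}\le T/(sm)+2\zeta$. If $T<\alpha m$, then (10) shows that every type in $I$ lies outside $\mathcal C_\alpha$. On the event in (9), we conclude that
$$M_\alpha-\alpha\ge\frac{s\lambda}m-\alpha=\frac gm\ge\frac18\sqrt{\frac{\alpha s}m}\ge\frac1{14}\sqrt{\frac{\alpha d}m}.$$
Since $d/m\le\sqrt{20}\sqrt{\alpha d/m}$, the claim follows. ∎

For small $\varepsilon$, Theorems 1 and 4 show that $\Theta(d/(\varepsilon^2\alpha))$ members are necessary and sufficient to guarantee $M_\alpha\le(1+\varepsilon)\alpha$ with probability $0.995$ for all strictly proper scores.

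# 4 Ensembles Beyond Independence

Members need not be independent, which is the motivation for the covariance term of Gruber and Buettner (2024). The argument of Saw et al. (1984) only needs exchangeability. For general scores, this weaker assumption causes a loss that does not vanish with the ensemble size.

## 4.1 The Worst Case for Exchangeable Members

**Theorem 5.** *For every strictly proper score on $d$ classes and all exchangeable $P_1,\dots,P_{m+1}$,*
$$\Pr(P_{m+1}\notin\mathcal C_\alpha)\le\frac{d(m\alpha+2)}{m+1}.$$
*For the log score and all $d,m,\alpha$, there are exchangeable members with*
$$\Pr(P_{m+1}\notin\mathcal C_\alpha)\ge\min\Big\{1,\frac{d\lceil m\alpha\rceil}{m+1}\Big\}.$$

*Proof.* Put $n:=m+1$. For a fixed list $P_1,\dots,P_n$, let $F$ be the set of indices $i$ such that $P_i$ lies outside the region built from the other members. By exchangeability, the miscoverage is $\mathbb E|F|/n$.

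*Upper bound.* Assume $F\ne\emptyset$. Let $Q_*$ be the central prediction of the whole list, and $Q_i$ that of the list without $P_i$. Define nonnegative vectors and a total by
$$\ell_*(j):=D(P_j,Q_*),\qquad\ell_i(j):=D(P_j,Q_i),\qquad R:=\sum_j\ell_*(j).$$
Optimality of $Q_i$ gives $\sum_{j\ne i}\ell_i(j)\le R$. For $i\in F$, optimality of $Q_*$ and the definition of $F$ give
$$R\le\sum_j\ell_i(j)<(m\alpha+1)\,\ell_i(i).\tag{11}$$
Thus $\tau:=\min_{i\in F}\ell_i(i)$ is positive, and $R<(m\alpha+1)\tau$.

For $i\in F$, put $w_i:=\ell_*$ if $\ell_*(i)\ge\tau$. Otherwise, let $w_i$ be the convex combination of $\ell_*$ and $\ell_i$ with $w_i(i)=\tau$. In both cases,
$$w_i(i)\ge\tau,\qquad\sum_jw_i(j)\le R+\tau.$$

Each $w_i$ has the form $w_{Q,c}(j):=c-\langle Q,\mathbf S(P_j)\rangle$ for a pair $(Q,c)\in\Delta^d\times\mathbb R$. Let $K$ be the convex hull of these $|F|$ pairs. For every $(Q,c)\in K$, the vector $w_{Q,c}$ is nonnegative with sum at most $R+\tau$.

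Apply Lemma 2 to the projection of $K$ onto $\Delta^d$ to obtain $Q_0$. Let $c_0$ be maximal with $(Q_0,c_0)\in K$. For every $(Q,c)\in K$, there is then $(Q',c')\in K$ such that
$$\tfrac1d(Q,c)+\big(1-\tfrac1d\big)(Q',c')=(Q_0,c'')\quad\text{for some }c''\le c_0.$$
Since $w_{Q',c'}\ge0$, we get $w_{Q,c}\le d\,w_{Q_0,c_0}$ in every coordinate. Consequently,
$$|F|\tau\le\sum_{i\in F}w_i(i)\le d\sum_{i\in F}w_{Q_0,c_0}(i)\le d(R+\tau)<d(m\alpha+2)\tau.$$

*Lower bound.* We put a fixed list in uniformly random order. If $n<d$, use the logits $-Le_1,\dots,-Le_n$. The proof of Theorem 3 gives $|F|=n$ for large $L$.

If $n\ge d$, choose integers $1\le N_y\le\lceil m\alpha\rceil$ with $\sum_{y=1}^dN_y=\min\{n,d\lceil m\alpha\rceil\}$. Use $N_y$ members with logits $-(L/N_y)e_y$ for each $y$, and fill the list with zero logits.

Remove one member of type $y$. The averaged logit of class $y$ then exceeds all others by $L/(mN_y)$, so $\hat Q\to e_y$ as $L\to\infty$. By (8), the removed member $P$ satisfies
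$$\frac{D(P,\hat Q)}L\to\frac1{N_y},\qquad\text{while}\qquad\frac{\hat{\mathbb B}}{\alpha L}\to\frac{N_y-1}{m\alpha N_y}<\frac1{N_y}.$$
For large $L$, all $\sum_yN_y$ vetoing members thus belong to $F$. ∎

The worst-case miscoverage therefore converges to $\min\{1,d\alpha\}$. With 21 or more classes, a nominal 95% region can have coverage zero at any ensemble size.

## 4.2 Dimension-Free Cases

For comparison, we give two settings in which the number of classes plays no role. The first adapts the argument of Saw et al. (1984) and holds on any outcome space. Writing $\mu_P$ for the kernel mean embedding, it covers the kernel score with $\phi(P)=\mu_P$ and $c=1$. It covers the kernel spherical score with $\phi(P)=\mu_P/\|\mu_P\|$ and $c(Q)=\|\mu_Q\|/2$.

**Proposition 1.** *Let $P_1,\dots,P_{m+1}$ be exchangeable.*

*(a) If $D(P,Q)=c(Q)\|\phi(P)-\phi(Q)\|^2$ with $c>0$ and a map $\phi$ into a Hilbert space, the miscoverage is at most $(\alpha+\frac1m)/(1-\alpha)$.*

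*(b) For the log score, suppose the logits satisfy $\max_y(z_i-z_j)_y-\min_y(z_i-z_j)_y\le L$ for all $i,j$. Then the miscoverage is at most $(\alpha+\frac1m)(1+\frac1m)e^{L/m}$.*

*Proof.* (a) Put $n:=m+1$ and $u_j:=\phi(P_j)$. Let $\bar u$ and $\sigma^2$ be the mean and mean squared deviation of $u_1,\dots,u_m$, and put $b:=\|\bar u-\phi(\hat Q)\|$. Then $\hat{\mathbb B}=c(\hat Q)(\sigma^2+b^2)$ and
$$\|u_n-\phi(\hat Q)\|^2\le\frac{\|u_n-\bar u\|^2}{1-\alpha}+\frac{b^2}\alpha.$$
A miss thus implies $\alpha\|u_n-\bar u\|^2>(1-\alpha)\sigma^2$.

Let $r_j$ be the distance from $u_j$ to the mean of all $n$ points, and put $\Sigma:=\sum_jr_j^2$. We have $\|u_n-\bar u\|=\frac nmr_n$ and $m\sigma^2=\Sigma-\frac nmr_n^2$. The condition becomes $(\alpha+\frac1m)nr_n^2>(1-\alpha)\Sigma$. Exchangeability gives $\mathbb E[nr_n^2/\Sigma]\le1$, with $0/0:=0$, and Markov's inequality finishes the proof.

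(b) Use the notation of Theorem 5. Let $\bar z$ be the mean of all $n$ logit vectors. Fix $i$, put $w:=z_i-\bar z$, and let $f(u):=\log\sum_ye^{\bar z_y+uw_y}$. The mean without member $i$ is $\bar z-w/m$, so
$$\ell_*(i)=\int_0^1(1-u)f''(u)\,\mathrm du,\qquad\ell_i(i)=\int_{-1/m}^1(1-u)f''(u)\,\mathrm du.$$
Here, $f''(u)$ is the variance of $w$ under $\operatorname{softmax}(\bar z+uw)$. Moving $u$ by at most $1/m$ changes each probability, and hence the variance, by a factor of at most $e^{L/m}$.

The substitution $1-u=(1+\frac1m)(1-u')$ now gives $\ell_i(i)\le(1+\frac1m)^2e^{L/m}\ell_*(i)$. Summing (11) over $F$ yields $|F|\le(m\alpha+1)(1+\frac1m)^2e^{L/m}$. Divide by $m+1$. ∎

Part (b) shows that the failures of the log score need members whose logits disagree by at least order $m$.

# 5 Conclusion and Outlook

## 5.1 Summary

We determined how far confidence regions based on the Bregman Information carry over to finite ensembles. Kernel scores need order $1/\alpha$ exchangeable members. The log score needs order $d/\alpha$ independent members, and no strictly proper score needs more. Under exchangeability alone, the worst-case level is multiplied by the number of classes.

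## 5.2 Open Challenges

Our bounds for independent members match only up to absolute constants, which we did not optimize. Theorem 4 concerns conditional miscoverage and uses a score built for the purpose. We do not know whether the log score itself needs the term $\sqrt{\alpha d/m}$.

## 5.3 Future Directions

The lower bounds concern radii computed from the empirical Bregman Information. They do not apply to conformal regions, which use the ranks of individual divergences and are valid in any dimension (Vovk et al., 2005). For large label spaces, it would be useful to compare the size of such regions with that of regions based on kernel scores.
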